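# The Sharp Bandwidth Condition for Uniform Convergence of Associated Kernel Estimators under a Variation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Univariate associated kernel density estimators are known to converge in probability, uniformly on compact sets, when the kernels have variation $O(h^{-r})$ and $nh^{2r}\to\infty$. We determine how far this condition can be weakened, in every dimension $d$, using the Vitali variation. Let $\kappa=\max(1,d-1)$. Assume that the kernels concentrate uniformly at their targets, and that the density is bounded and continuous, with a finite moment of some positive order if $d\ge2$. Then $nh^{r}/(\log n)^{\kappa}\to\infty$ gives almost sure uniform convergence on compact sets. Conversely, for each $d$ and $r$ we construct a kernel for which this condition is necessary, even for convergence in probability at the uniform density. Thus the single logarithm of classical kernels suffices for the whole class if and only if $d\le2$. Three lognormal kernels serve as illustrations.

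**AMS Subject Classification:** 62G07; 62G20; 60G15.

**Keywords:** Asymmetric kernel, Bounded variation, Gaussian chaos, Lower bound, Uniform consistency.

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ carried by a convex set $\mathbb T\subseteq\mathbb R^d$. Given a bandwidth $h=h_n\to0$, the continuous associated kernel estimator of $f$ is

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad x\in\mathbb T,\tag{1.1}$$

where $K_{x,h}$ is a probability density with support $\mathbb S_{x,h}\subseteq\mathbb T$; see [12] for $d=1$ and [13] for several variables. Let $\mathcal Z_{x,h}$ have density $K_{x,h}$. For a compact set $I\subseteq\mathbb T$, we require

$$x\in\mathbb S_{x,h}\quad\text{and}\quad\sup_{x\in I}\mathbb E|\mathcal Z_{x,h}-x|^2\to0\ \text{ as }h\to0.\tag{1.2}$$

These are the usual mean and variance conditions, with the uniformity in $x$ that the proof of [12, Proposition 2.3] uses.

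If $K(u)=\mu\{t:t\le u\}$ on $\mathbb R^d$ for a finite signed measure $\mu$, the order being coordinatewise, the Vitali variation of $K$ is $\mathcal V(K)=|\mu|(\mathbb R^d)$. It equals $\int|\partial_1\cdots\partial_dK|$ for smooth $K$. For $d=1$ it is $\int|dK|$, including any jumps at the ends of the support. Our second assumption is that, for some $r_0>0$ and all small $h$,

$$\sup_{x\in I}h^{r_0}\,\mathcal V(K_{x,h})\le C_0.\tag{1.3}$$

For $d=1$, Kokonendji and Libengué Dobélé-Kpoka [12, Theorem 2.4] obtain weak uniform convergence on $I$ when $nh_n^{2r_0}\to\infty$, and strong convergence when $nh_n^{2r_0}/\log n\to\infty$. Their integration by parts goes back to Nadaraya [16]; see also [7] for beta kernels. It requires no regularity of $K_{x,h}$ in $x$. Classical kernels have $r_0=d$ and need only $nh_n^{d}/\log n\to\infty$ ([3], [8]), but the proofs rely on the small entropy of a family of translates. Chaining with entropy bounds for all functions of bounded variation (e.g., [4]) leads only to the exponent $3r_0/2$, up to logarithms.

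We show that the exact condition for the class (1.2)–(1.3) is

$$\frac{nh_n^{r_0}}{(\log n)^{\kappa}}\to\infty,\qquad\kappa=\max(1,d-1).\tag{1.4}$$

It is sufficient when $f$ is bounded and continuous and, for $d\ge2$, has some finite moment (Theorem 2.8). It is necessary for one fixed kernel and the uniform density (Theorem 2.9). The rates in the two theorems also match when $h_n$ is a power of $n$.

The case $d=1$ is close to the oscillation theory of Stute [18]; the main work concerns $d\ge2$, and it draws on discrepancy theory. The lower bound starts from the trace norm used by Matoušek, Nikolov and Talwar [15]. We combine it with a finite form of the classical fact that interpolating a space with its dual gives a Hilbert space. Exponentials of Gaussian sums over dyadic boxes, and the count behind (2.4), appear in the solution of the Brownian sheet small ball problem by Bilyk, Neumayer and Ullrich [5]. Positive test functions with a nearly linear response appear in Wengiel's solution of Tusnády's problem [20], where the exponent is $d-1/2$. Polylogarithmic upper bounds for a related problem, lowering the discrepancy of a sample by moving a few points, are in [17].

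Section 2 contains the results, their proofs and some remarks. Section 3 returns to the three lognormal kernels of [12].

## 2 Results and remarks

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$. For a function on $\mathbb U=[0,1)^d$, define $\mathcal V_0(K)$ like $\mathcal V(K)$, with $\mu$ carried by $\mathbb U$. Restriction to $\mathbb U$ does not increase the variation, extension by zero multiplies it by at most $2^d$, and the variation bounds $\sup|K|$. Put

$$\mathcal K(V)=\Big\{K\ge0\text{ on }\mathbb U:\ \int K\le1,\ \mathcal V_0(K)\le V\Big\}.$$

Let $\sigma_n=\sum_i\varepsilon_i\delta_{U_i}$, where $(U_i)$ is a Poisson process of intensity $n$ on $\mathbb U$ and the $\varepsilon_i$ are independent fair signs. Let $W$ be Gaussian white noise on $\mathbb U$. For a class $\mathcal F$, write

$$\rho_n(\mathcal F)=n^{-1/2}\,\mathbb E\sup_{K\in\mathcal F}\sigma_n(K),\qquad\omega(\mathcal F)=\mathbb E\sup_{K\in\mathcal F}W(K).$$

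By right continuity, the suprema below can be taken over countable subfamilies.

Up to Theorem 2.7, $V$ is large and $k$ is an integer with

$$Vk\le2^k\le V^2.\tag{2.1}$$

Let $\mathcal K_k$ be the polytope of those $K\in\mathcal K(V)$ that are constant on the dyadic cubes of side $4^{-k}$. Their measures $\mu$ are carried by the grid $\Gamma$ of the $4^{dk}$ lower corners.

We begin with the lower bound for white noise.

**Proposition 2.1.** *For every $d\ge1$, one has $\omega(\mathcal K_k)\ge c\sqrt{V(\log V)^{d-1}}$.*

*Proof.* Let $M$ be the largest power of two with $(2M)^d\le V/2$, and write $(2M)^d=2^{\ell}$. Identify step functions of mesh $1/M$ with vectors of $\mathbb R^{M^d}$. Let $\Sigma$ be the $d$-th tensor power of the $M\times M$ lower triangular matrix of ones, and let $\partial=\Sigma^{-1}$. Then $\mathcal V_0(K)=\|\partial K\|_1$. By duality,

$$a_s(z):=\max\{K\cdot z:\|K\|_\infty\le1,\ \|\partial K\|_1\le2^s\}=\min_e\{\|z-\partial^\top e\|_1+2^s\|e\|_\infty\}.$$

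Choose minimizers $e_0,\dots,e_\ell$. The first constraint is redundant for $s=0$ and the second for $s=\ell$, so we may take $e_0=\Sigma^\top z$ and $e_\ell=0$. Since $a_{s+1}\le2a_s$, the differences $u_s=e_s-e_{s+1}$ satisfy

$$\|u_s\|_\infty\le2^{1-s}a_s,\qquad\|\partial^\top u_s\|_1\le3a_s.$$

For a second vector $z'$, define $a'_s$ and $u'_s$ in the same way with $\partial$ and $\partial^\top$ exchanged. The identity $\partial^\top u_s\cdot u'_t=u_s\cdot\partial u'_t$ gives two bounds for each such product. Taking the smaller one,

$$z\cdot\Sigma z'=\sum_{s,t<\ell}\partial^\top u_s\cdot u'_t\le6\sum_{s,t<\ell}2^{-\max(s,t)}a_sa'_t\le C\sum_{s<\ell}2^{-s}(a_s^2+a_s'^2).$$

Now let $z$ be standard Gaussian and $z'=Oz$, where $O$ is orthogonal and $\Sigma O$ is positive definite. The mean of the left side is the sum of the singular values of $\Sigma$. For $d=1$ these are $1/[2\sin\{(2i-1)\pi/(4M+2)\}]\ge M/(\pi i)$, $1\le i\le M$; see [15]. The mean is therefore at least $(M\log M/\pi)^d$.

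Reversing the coordinates exchanges $\partial$ and $\partial^\top$, so $a'_s$ has the law of $a_s$. Also $\mathbb Ea_s^2\le C(\mathbb Ea_s)^2$, as for any norm of a Gaussian vector. Hence some $s<\ell$ satisfies

$$(\mathbb Ea_s)^2\ge c\,2^sM^d(\log V)^{d-1}.$$

Take a power of two $m$ with $V/4<m2^s\le V/2$, and cut $\mathbb U$ into $m$ equal slabs along the first axis. In each slab put a compressed copy of any function admissible for $a_s$. The resulting $K$ has $|K|\le1$ and $\mathcal V_0(K)\le2m2^s\le V$. Since $mM\le4^k$, one has $(1+K)/2\in\mathcal K_k$. Optimizing separately in each slab gives $\omega(\mathcal K_k)\ge\frac12m(mM^d)^{-1/2}\mathbb Ea_s$, which is the claim. ■

In one or two variables, positivity can be used through successive minima.

**Proposition 2.2.** *If $d\le2$ and $n\ge4Vk$, then $c\sqrt{Vk}\le\rho_n(\mathcal K_k)\le C\sqrt{Vk}$.*

*Proof.* For the lower bound, take a power of two $m\in(V/4,V/2]$ and the $m$ functions $m\mathbf 1\{a\le mu_1<a+1\}$. Each slab contains at least $n/(2m)\ge\log m$ points with probability at least $1/2$. A sum of $N\ge\log m$ signs exceeds $c\sqrt{N\log m}$ with probability at least $1/m$. Since the slabs are independent and $0\in\mathcal K_k$, we get $\rho_n(\mathcal K_k)\ge c\sqrt{m\log m}$.

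For the upper bound it suffices to treat $d=2$. For a dyadic interval $J$ of length at least $4^{-k}$, with parent $J^*$, put

$$m_J(y)=\min_{x\in J}K(x,y),\qquad K_J=m_J-m_{J^*}\ge0.$$

For $J=[0,1)$, set $J^*=J$ and $K_J=m_J$. Then $K(x,y)=\sum_J\mathbf 1_J(x)K_J(y)$.

Extend these functions by zero to $y<0$. The jumps of $m_J$ and $m_{J^*}$ at $y$ both lie between the extreme values of $\mu([0,x]\times\{y\})$ over $x\in J^*$. So the jump of $K_J$ is at most $|\mu|(J^*\times\{y\})$; this also holds for $J=[0,1)$.

Let $\tau=\sqrt{Vk/n}\le1/2$. With $C_1$ fixed below, put

$$\lambda=\sigma_n-C_1\tau n\,\mathrm{Leb},\qquad q_J(y)=\sup_{y\le y'\le1}\lambda(J\times[y,y'))\ge0.$$

Write $K_J=\int_0^\infty\mathbf 1\{K_J>v\}\,dv$, and charge each component of a level set to its left endpoint. This gives

$$\lambda(K)\le\sum_{J,y}|\mu|(J^*\times\{y\})\,q_J(y)\le V\max_{t\in\Gamma}\sum_{J:\,t_1\in J^*}q_J(t_2).\tag{2.2}$$

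Fix $t$, and let $\mathcal A$ be any subfamily of the $4k+1$ intervals in the last sum. Suppose a point is covered by $m+1\ge2$ members of $\mathcal A$, the largest being $J$. Then it lies in the dyadic interval of length $2^{1-m}|J|$ containing $t_1$. So the points covered $m+1$ times have measure at most $2^{1-m}\sum_{\mathcal A}|J|$. As $e^{1/2}<2$, there is a constant $C_1$ with

$$\int_0^1\Big\{\cosh\Big(\tau\sum_{J\in\mathcal A}\mathbf 1_J\Big)-1\Big\}\le C_1\tau^2\sum_{J\in\mathcal A}|J|.$$

Given levels $v_J>0$, let $T_J$ be the first $y$ with $\lambda(J\times[t_2,y])\ge v_J$, or $1$ if there is none. With the second coordinate as time, $\phi=\tau\sum_{\mathcal A}\mathbf 1_{J\times[t_2,T_J]}$ is predictable. The last display, applied at each time, and the exponential martingale of a Poisson process give

$$\mathbb Ee^{\lambda(\phi)}\le\mathbb E\exp\Big\{\sigma_n(\phi)-n\int(\cosh\phi-1)\Big\}\le1.$$

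Hence $\mathbb P\{q_J(t_2)>v_J\text{ for all }J\in\mathcal A\}\le\exp(-\tau\sum_{\mathcal A}v_J)$. Expanding the product of the factors $e^{\tau q_J/2}=1+\int_0^{q_J}\frac\tau2e^{\tau v/2}dv$, we obtain $\mathbb E\exp\{\frac\tau2\sum_Jq_J(t_2)\}\le2^{4k+1}$. The maximum in (2.2) thus has mean at most $Ck/\tau$. It follows that $\mathbb E\sup\sigma_n(K)\le C_1\tau n+CVk/\tau\le C\sqrt{nVk}$. ■

Minima do not preserve mixed variation in two remaining variables, so another method is needed. In Propositions 2.3–2.6 we assume $d\ge3$.

In one variable, let $P_l$ average over dyadic intervals of length $2^{-l}$, and let $\Delta_l=P_l-P_{l-1}$ with $P_{-1}=0$. For $j\in\mathbb N_0^d$, let $P_j$ and $\Delta_j$ be the tensor products, and let $|j|$ be the $\ell^1$ norm. A dyadic box has *shape* $j$ if its sides are $2^{-j_1},\dots,2^{-j_d}$. Let $D(x,y)$ be the kernel of the projection $\Pi=\sum_{|j|\le k}\Delta_j$, and put $\varphi_t=(\mathrm{Id}-\Pi)\mathbf 1_{\{\cdot\,\ge t\}}$. Then $K-\Pi K=\int\varphi_t\,d\mu(t)$.

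Let $\mathcal R$ be the family of dyadic boxes with shapes in $\mathcal J=\{j:k-d<|j|\le k\}$, and put

$$\theta(x,y)=\#\{R\in\mathcal R:x,y\in R\}.$$

This is the kernel of $\Theta=\sum_{j\in\mathcal J}2^{-|j|}P_j$. Each tensor Walsh function $\chi_\xi$ lies in the range of one $\Delta_{j(\xi)}$. We write $|\xi|=2^{|j(\xi)|}$, $l_\xi=k-|j(\xi)|$ and $\chi_\xi\chi_\zeta=\chi_{\xi\oplus\zeta}$. The eigenvalue $\theta_\xi$ of $\Theta$ on $\chi_\xi$ vanishes if $l_\xi<0$. Otherwise,

$$2^{-k}\le\theta_\xi=\sum_{j\in\mathcal J,\ j\ge j(\xi)}2^{-|j|}\asymp2^{-k}(1+l_\xi)^{d-1}.\tag{2.3}$$

In particular, $\Pi\preceq2^k\Theta$ in the order of symmetric operators.

**Proposition 2.3.** *One has $|D|\le C2^k\theta$ and $|\varphi_t|\le C\theta(t,\cdot)$. For $0\le\tau\le ck^{2-d}$ and $1\le m\le6$,*

$$\int\theta(x,y)^me^{\tau\theta(x,y)}dy\le Ck^{d-1}2^{-k}.\tag{2.4}$$

*If a dyadic box $B$ has sides at least $2^{-k}$ and volume $2^{d-k-s}$ with $s\ge1$, then for all $m\ge1$,*

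$$|B|^{-2}\iint_{B\times B}\theta^m\le\{C\min(s+m,k)\}^{(d-1)m}.\tag{2.5}$$

*Finally, for $n\ge C2^kk^{d-2}$,*

$$|\omega(\mathcal K_k)-\omega(\Pi\mathcal K_k)|+|\rho_n(\mathcal K_k)-\rho_n(\Pi\mathcal K_k)|\le CV\sqrt{k^d2^{-k}}.\tag{2.6}$$

*Proof.* The bound on $D$ follows from Smolyak's identity $\Pi=\sum_{q=0}^{d-1}(-1)^q\binom{d-1}{q}\sum_{|j|=k-q}P_j$. Next, sort the indices with $|j|>k$ by their first partial sum exceeding $k$:

$$\mathrm{Id}-\Pi=\sum_{p=1}^d\ \sum_{j_1+\dots+j_{p-1}\le k}\Delta_{j_1}\otimes\dots\otimes\Delta_{j_{p-1}}\otimes(\mathrm{Id}-P_{k-j_1-\dots-j_{p-1}})\otimes\mathrm{Id}^{\otimes(d-p)}.$$

In one variable, $\Delta_l\mathbf 1_{[t,1)}$ and $(\mathrm{Id}-P_l)\mathbf 1_{[t,1)}$ are bounded by $1$. They vanish outside the dyadic intervals containing $t$ of lengths $2^{-(l-1)_+}$ and $2^{-l}$, respectively. Each term of $\varphi_t$ is therefore bounded by $\mathbf 1_R$ for some $R\in\mathcal R$ containing $t$, and each $R$ occurs at most $2^d$ times.

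Let $a$ be the shape of the smallest dyadic box with sides at least $2^{-k}$ that contains $x$ and $y$. Put $s(x,y)=(|a|-k+d)_+\le dk$. Counting the $j\in\mathcal J$ with $j\le a$ gives $\theta(x,y)\le d\,s(x,y)^{d-1}$, so $\tau\theta\le s(x,y)/2$. For $s\ge1$, the set $\{y:s(x,y)=s\}$ has measure at most $Ck^{d-1}2^{-k-s}$. This proves (2.4). For independent uniform points of $B$, the difference $s(x,y)-s$ is dominated by a sum of $d$ geometric variables. This proves (2.5).

By (2.4), $\|\varphi_t\|_2^2\le Ck^{d-1}2^{-k}$, so $\mathbb E\max_{\Gamma}|W(\varphi_t)|\le C\sqrt{k^d2^{-k}}$. For $\tau\le ck^{2-d}$ one also has

$$\log\mathbb Ee^{\pm\tau\sigma_n(\varphi_t)}=n\int(\cosh\tau\varphi_t-1)\le Cn\tau^2k^{d-1}2^{-k}.$$

The choice $\tau^2=2^kk^{2-d}/n$ is admissible and gives $\mathbb E\max_\Gamma|\sigma_n(\varphi_t)|\le C\sqrt{nk^d2^{-k}}$. Hence (2.6). ■

The next result shows that the exponential of a Gaussian field is almost quadratic after projection. Let $g=g_z$ be a random element of the range of $\Pi$, linear in a standard Gaussian vector $z$, with covariance $c_g$. Write the Wiener chaos expansion

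$$\Psi(x)=\exp\{g(x)-c_g(x,x)/2\}=\sum_{m\ge0}\Psi_m(x),\qquad\Psi_{\ge3}=\sum_{m\ge3}\Psi_m.$$

Here $\Psi_0=1$, $\Psi_1=g$, $\Psi_2=(g^2-\mathbb Eg^2)/2$ and $\mathbb E\Psi_m(x)\Psi_m(y)=c_g(x,y)^m/m!$. We use hypercontractivity [10]: an element $F$ of the $m$-th chaos satisfies $\|F\|_q\le(q-1)^{m/2}\|F\|_2$ for $q\ge2$.

**Proposition 2.4.** *There is $\eta_0\in(0,1)$ with the following property. If $|c_g|\le\gamma^2\theta$ pointwise, $c_g\preceq\gamma^2\Theta$ and $\eta:=\gamma^2k^{d-2}\le\eta_0$, then*

$$\mathbb E\|\Pi\Psi_{\ge3}\|_\infty+2^k\,\mathbb E\max_{t\in\Gamma}|\langle\varphi_t,\Psi_{\ge3}\rangle|\le Ck\gamma^2,\tag{2.7}$$

$$2^k\,\mathbb E\max_{t\in\Gamma}|\langle\varphi_t,\Psi_2\rangle|\le Ck^{(d+1)/2}\gamma^2.\tag{2.8}$$

*Proof.* Let $w$ be one of the $2\cdot4^{dk}$ functions $D(t,\cdot)$ and $2^k\varphi_t$, $t\in\Gamma$. Then $|w|\le C2^k\theta(t,\cdot)$. Put $F_w(z)=\langle w,\Psi_{\ge3}\rangle$.

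*Second moments.* Let $\psi$ be $\theta^2$ or $\theta^3e^{\gamma^2\theta}$. This kernel is invariant under digitwise addition, so it is diagonal in the Walsh basis, with eigenvalues $\psi_\xi$. By (2.3), $\sum\theta_\xi^4\le Ck^{d-1}2^{-3k}$. By (2.4), $\sum\psi_\xi^2\le Ck^{d-1}2^{-k}$. Thus

$$\iint\theta(t,y)\theta(t,y')\psi(y,y')\,dy\,dy'=\sum_\xi\theta_\xi^2\psi_\xi\le Ck^{d-1}4^{-k}.$$

The first choice of $\psi$ gives $\mathbb E\langle w,\Psi_2\rangle^2\le C\gamma^4k^{d-1}$. Bounding the maximum through $k$-th moments, hypercontractivity yields (2.8). The second choice gives

$$\mathbb EF_w^2\le\mathbb E|\nabla F_w|^2=\sum_{m\ge3}m\,\mathbb E\langle w,\Psi_m\rangle^2\le C\gamma^6k^{d-1}.\tag{2.9}$$

*A convex set of large probability.* Let $G$ be the set of $z$ for which $|B|^{-1}\int_B\Psi\le2^{1+s/2}$ for all boxes $B$ as in (2.5). It is convex, because $\Psi(x)$ is convex in $z$. For $m\ge1$ and $q=2+k/m$, hypercontractivity and (2.5) give

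$$\Big\||B|^{-1}\!\int_B\Psi_m\Big\|_q^2\le\Big\{C\gamma^2\frac{k+m}{m^2}\min(s+m,k)^{d-1}\Big\}^m\le\{C\eta(1+s/m)^2\}^m\le(C\eta)^m2^s.$$

In the middle step, the power of the minimum is bounded by $(s+m)^2k^{d-3}$ if $m\le k$, and by $k^{d-1}$ otherwise. By Markov's inequality, this average of $\Psi_m$ exceeds $2^{s/2-m}$ with probability at most $(C\eta)^{m+k/2}$. Summing over $m$ and over at most $2^{d(k+1)}$ boxes, we get $\mathbb P(G^c)\le4^{-dk}$ if $\eta_0$ is small.

*The Hessian on $G$.* The second derivative of $F_w$ in a unit direction $v$ is $\int w(\Psi-1)g_v^2$. Since $c_g\preceq\gamma^2\Theta$, one can write $g_v=\gamma\sum_{R\in\mathcal R}b_R\mathbf 1_R$ with $\sum b_R^2\le1$. Let $i(R)$ be the shape of $R$. For each $j\in\mathcal J$, the Cauchy–Schwarz inequality over shapes gives

$$g_v^2\le C\gamma^2\sum_R2^{|i(R)-j|/8}b_R^2\mathbf 1_R.$$

Let $R_j$ be the box of shape $j$ containing $t$, so that $\theta(t,\cdot)=\sum_{j\in\mathcal J}\mathbf 1_{R_j}$. A nonempty $R\cap R_j$ is a box as in (2.5) with $s\ge1+|i(R)-j|/2$. On $G$, therefore, $\int_{R\cap R_j}(\Psi+1)\le C2^{-k-|i(R)-j|/4}$. Consequently,

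$$\Big|\int w(\Psi-1)g_v^2\Big|\le C\gamma^2\sum_Rb_R^2\sum_j2^{-|i(R)-j|/8}\le C\gamma^2.$$

*Conclusion.* The standard Gaussian law conditioned on a convex set satisfies the Gaussian logarithmic Sobolev inequality [14]. By [2], under this law

$$\|F\|_q\le\|F\|_2+C\sqrt q\,\|\nabla F\|_q$$

for $q\ge2$ and locally Lipschitz $F$. As in [1], apply this to $F_w$ and then to $|\nabla F_w|$, with $q=k$. By (2.9) and the Hessian bound, conditionally on $G$,

$$\|F_w\|_k\le C(\gamma^3k^{d/2}+k\gamma^2)\le Ck\gamma^2.$$

Hence $\mathbb E\,\mathbf 1_G\max_w|F_w|\le Ck\gamma^2$. The contribution of $G^c$ is at most $\{\mathbb P(G^c)\sum_w\mathbb EF_w^2\}^{1/2}\le C\gamma^3k^{(d-1)/2}\le Ck\gamma^2$. This proves (2.7). ■

We now use the positivity of the kernels.

**Proposition 2.5.** *One has $\omega(\Pi\mathcal K_k)\le C\sqrt{2^kk^{d-2}}$.*

*Proof.* Put $\|y\|_*=\max_{K\in\mathcal K_k}|\langle K,y\rangle|$. Let $g=\gamma\sum_\xi\theta_\xi^{1/2}z_\xi\chi_\xi$, with $\gamma^2=\eta k^{2-d}$ and $\eta\le\eta_0$, so that $c_g=\gamma^2\theta$. Since $\langle K,\Psi\rangle\ge0$,

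$$-\langle K,g\rangle\le1+\langle K,\Psi_2+\Psi_{\ge3}\rangle.$$

Apply $\langle K,y\rangle=\langle K,\Pi y\rangle+\int\langle\varphi_t,y\rangle\,d\mu(t)$ to the last term. Use (2.7), (2.8) and $V2^{-k}\le1/k$. As $g$ is symmetric and $0\in\mathcal K_k$, we get

$$\mathbb E\|g\|_*\le C+2\,\mathbb E\|\Pi\Psi_2\|_*.\tag{2.10}$$

Let $g'=g_{z'}$ be an independent copy of $g$. Then $\Psi_2$ is the conditional mean, given $g$, of $(g^2-g'^2)/2$, which has the law of $gg'$. So $\mathbb E\|\Pi\Psi_2\|_*\le\mathbb E\|\Pi(gg')\|_*$.

Split $\Pi(gg')$ according as the indices of $z'_\xi z_\zeta$ satisfy $|\xi|\le|\zeta|$ or not. The first part equals $g_{Az}$, where $A=\sum_\xi z'_\xi A_\xi$ and

$$(A_\xi)_{\xi\oplus\zeta,\,\zeta}=\gamma\,(\theta_\xi\theta_\zeta/\theta_{\xi\oplus\zeta})^{1/2}\quad\text{if }|\xi|\le|\zeta|\le2^k,\ |\xi\oplus\zeta|\le2^k,$$

all other entries being zero. The matrices $\sum A_\xi A_\xi^\top$ and $\sum A_\xi^\top A_\xi$ are diagonal. We claim that their entries are at most $C\gamma^2$.

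For the row $\alpha$, the sum $\sum_\xi\theta_\xi\theta_{\xi\oplus\alpha}$ is the eigenvalue of the kernel $\theta^2$ on $\chi_\alpha$. It equals the sum of $2^{-|i\vee j|}$ over $i,j\in\mathcal J$ with $i\vee j\ge j(\alpha)$. At most $(l_\alpha+s)^{d-1}$ shapes $b\ge j(\alpha)$ have $|b|=k-d+s$, and each equals $i\vee j$ for at most $Cs^{2d-2}$ pairs. The eigenvalue is thus at most $C2^{-k}(1+l_\alpha)^{d-1}\le C\theta_\alpha$.

For the column $\zeta$, (2.3) and the constraints on the indices give

$$\frac{\theta_\xi\theta_\zeta}{\theta_{\xi\oplus\zeta}}\le C2^{-k}\Big(\frac{2^k}{|\xi|}\Big)^{1/3}\le C|\zeta|^{1/2}\,|\xi|^{-5/6}\,|\xi\oplus\zeta|^{-2/3}.$$

The sum of $|\xi|^{-5/6}|\xi\oplus\zeta|^{-2/3}$ over all $\xi$ factorizes over the coordinates. In one variable, each of the ranges $|\xi|<|\zeta|$, $|\xi|=|\zeta|$ and $|\xi|>|\zeta|$ contributes at most $C|\zeta|^{-1/2}$. This proves the claim.

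A Gaussian series of $N\times N$ matrices has mean operator norm at most $\sqrt{2v\log(2N)}$, where $v$ is the larger norm of the two sums above [19, Theorem 4.1.1]. Here $N\le2^{dk}$, so $\mathbb E\|A\|\le C\gamma\sqrt k\le C\sqrt\eta$. Given $z'$, the covariance of $Az$ is at most $\|A\|^2\mathrm{Id}$. Hence $\mathbb E\|g_{Az}\|_*\le C\sqrt\eta\,\mathbb E\|g\|_*$. The second part of $\Pi(gg')$ obeys the same bound, with $z$ and $z'$ exchanged.

For a small fixed $\eta$, (2.10) now gives $\mathbb E\|g\|_*\le C$. Since $\Pi\preceq2^k\Theta$, we conclude that $\omega(\Pi\mathcal K_k)\le2^{k/2}\gamma^{-1}\mathbb E\|g\|_*\le C\sqrt{2^kk^{d-2}}$. ■

It remains to pass from white noise to the sample, although the rank of $\Pi$ may exceed $n$. As in Zhai [21], we add Gaussian noise and work with likelihood ratios.

**Proposition 2.6.** *For $n\ge C2^kk^{d-2}$,*

$$(\sqrt2-1)\,\omega(\Pi\mathcal K_k)-\frac{Ck2^k}{\sqrt n}\le\rho_n(\Pi\mathcal K_k)\le\sqrt2\,\omega(\Pi\mathcal K_k)+\frac{Ck2^k}{\sqrt n}.$$

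*Proof.* Let $Z$ and $Z'$ be standard Gaussian vectors in the range of $\Pi$. On this space put

$$H(y)=\mathbb E\max_{K\in\mathcal K_k}\langle\Pi K,y+Z\rangle.$$

All derivatives of $H$ of positive order are bounded. Let $e_x=n^{-1/2}D(x,\cdot)$, and let $Y_t=\int e_x\,d\sigma_{tn}(x)$ be independent of $Z'$. Put $\Phi(t)=\mathbb EH(Y_t+\sqrt{1-t}\,Z')$. Then

$$\Phi(0)=\sqrt2\,\omega(\Pi\mathcal K_k),\qquad\rho_n(\Pi\mathcal K_k)\le\Phi(1)\le\rho_n(\Pi\mathcal K_k)+\omega(\Pi\mathcal K_k).$$

Since $n\int e_x\otimes e_x\,dx$ is the identity, $\Phi'(t)$ is an average over $y$ of

$$n\int\tfrac12\{\beta_x(1)+\beta_x(-1)-2\beta_x(0)-\beta_x''(0)\}\,dx,\qquad\beta_x(u)=H(y+ue_x).\tag{2.11}$$

Let $K^*$ be a vertex of $\mathcal K_k$ attaining the maximum at $y+Z$. Let $\Psi^u$ be the exponential attached to $g=un^{-1/2}Z$. The Gaussian shift formula gives

$$\beta_x'(u)=n^{-1/2}\,\mathbb E\{\Pi K^*(x)\Psi^u(x)\}.$$

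The braces in (2.11) equal $\int_0^1\{\beta_x'(u)-\beta_x'(-u)-2u\beta_x''(0)\}du$. Since $\Psi^u_m=u^m\Psi^1_m$, the chaoses of orders $0$, $1$ and $2$ cancel there. So (2.11) equals

$$\frac{\sqrt n}2\int_0^1\mathbb E\big\langle K^*,\Pi(\Psi^u_{\ge3}-\Psi^{-u}_{\ge3})\big\rangle\,du.$$

The covariance $u^2D/n$ satisfies the assumptions of Proposition 2.4 with $\gamma^2=C2^k/n$. As $\int|K^*|\le1$, (2.7) gives $|\Phi'|\le Ck2^k/\sqrt n$. ■

These propositions give the exact order of the largest fluctuation.

**Theorem 2.7.** *Let $d\ge1$. For every $V\ge C$ there is $k$ satisfying (2.1) such that, for all $n\ge CV(\log V)^\kappa$,*

$$c\sqrt{V(\log V)^\kappa}\le\rho_n(\mathcal K_k)\le\rho_n(\mathcal K(V))\le C\sqrt{V(\log V)^\kappa}.$$

*Proof.* Put $b=\sqrt{V(\log V)^\kappa}$. For a large constant $\Lambda$, choose $k$ with $\Lambda V\log V\le2^k<2\Lambda V\log V$, and let $n\ge\Lambda^4b^2$. Then (2.1) holds for large $V$.

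For $d\le2$, Proposition 2.2 gives $\rho_n(\mathcal K_k)\asymp b$. For $d\ge3$, the condition $n\ge C2^kk^{d-2}$ holds. The error in (2.6) is at most $Cb/\sqrt\Lambda$. The error in Proposition 2.6 is at most $C\Lambda V(\log V)^2/\sqrt n\le Cb/\Lambda$. For $\Lambda$ large enough, Propositions 2.1 and 2.5 therefore give $\rho_n(\mathcal K_k)\asymp b$.

For $K\in\mathcal K(V)$, put $K^\flat(u)=K(\lfloor u\rfloor)$, where $\lfloor u\rfloor\in\Gamma$ is the lower corner of the cell of $u$. Then

$$K-K^\flat=\int\mathbf 1_{A_t}\,d\mu(t),\qquad A_t=\{u:u\ge t\}\setminus\{u:\lfloor u\rfloor\ge t\}.$$

As $|A_t|\le d4^{-k}$, one has $K^\flat/2\in\mathcal K_k$. The $A_t$ are differences of orthants, so they form a Vapnik–Chervonenkis class of bounded dimension. For such a class, with sets of probability at most $p\le1/2$, the Rademacher sum over $N$ points has mean absolute supremum at most $C\{\sqrt{Np\log(1/p)}+\log(1/p)\}$ [9, Proposition 2.1]. Hence

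$$\rho_n(\mathcal K(V))\le2\rho_n(\mathcal K_k)+CV(2^{-k}\sqrt k+k/\sqrt n)\le Cb.\qquad■$$

We return to the estimator (1.1), and use Talagrand's inequality [6, Chapter 12] in the following form. Let $S=\sup_K|n^{-1}\sum_iK(X_i)-\mathbb EK(X_1)|$ over a class with $0\le K\le b$ and $\mathbb EK(X_1)^2\le v$. Then

$$\mathbb P\big\{S>2\,\mathbb ES+C\sqrt{vu/n}+Cbu/n\big\}\le e^{-u},\qquad u>0.\tag{2.12}$$

**Theorem 2.8.** *Let $f$ be bounded and continuous on $\mathbb T$. If $d\ge2$, assume that $\mathbb E|X_1|^\delta<\infty$ for some $\delta>0$. Under (1.2), (1.3) and (1.4), with $h_n\to0$, one has almost surely*

$$\sup_{x\in I}|\widehat f_n(x)-\mathbb E\widehat f_n(x)|=O\Big(\sqrt{\frac{(\log n)^\kappa}{nh_n^{r_0}}}\Big)\quad\text{and}\quad\sup_{x\in I}|\widehat f_n(x)-f(x)|\to0.$$

*Proof.* Put $V_n=C_0h_n^{-r_0}$ and $M_f=\max(1,\sup f)$. Let $S_n$ be the supremum $S$ over all densities with $\mathcal V(K)\le V_n$.

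Suppose $d\ge2$, and let $Q$ be the centred half-open cube of side $L=n^{3/\delta}$. The complement of $Q$ contributes at most $2V_n\mathbb P(X_1\notin Q)=O(n^{-2})$ to $\mathbb ES_n$. After rescaling $Q$ to $\mathbb U$, the functions $L^dK$ belong to $\mathcal K(L^dV_n)$.

Now symmetrize. By Jensen's inequality, the mean supremum of a Rademacher sum cannot decrease when points are added. A Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. The rescaled Poisson sample can be completed to a homogeneous one of intensity $n'=nL^dM_f$. By (1.4), Theorem 2.7 applies for large $n$, and

$$\mathbb ES_n\le\frac{8\sqrt{n'}}{nL^d}\,\rho_{n'}(\mathcal K(L^dV_n))+O(n^{-2})=O\big(\sqrt{V_n(\log n)^\kappa/n}\big).$$

For $d=1$, let $F$ be the distribution function of $X_1$. Replace $X_i$ by the uniform variable $F(X_i)$, and $K$ by $u\mapsto\mu\{t:F(t)\le u\}$. This function belongs to $M_f\mathcal K(V_n)$, so the same bound holds with no moment assumption.

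Apply (2.12) with $b=V_n$, $v=M_fV_n$ and $u=2\log n$. The Borel–Cantelli lemma gives the first assertion. Finally, for $x\in I$ and $\epsilon>0$, Chebyshev's inequality gives

$$|\mathbb E\widehat f_n(x)-f(x)|\le\sup_{u\in\mathbb T,\,|u-x|\le\epsilon}|f(u)-f(x)|+M_f\,\epsilon^{-2}\,\mathbb E|\mathcal Z_{x,h_n}-x|^2.$$

By (1.2) and the compactness of $I$, the bias tends to zero uniformly. ■

The following example shows that (1.4) cannot be weakened.

**Theorem 2.9.** *Let $d\ge1$ and $r_0>0$, and let $f=1$ on $\mathbb T=[0,1)^d$. There are an associated kernel, satisfying (1.2) and (1.3) on every compact set, and a constant $c=c(d,r_0)>0$ with the following property. For every compact $I\subset\mathbb T$ with nonempty interior, all small $h$ and all $n\ge1$,*

$$\mathbb P\Big\{\sup_{x\in I}|\widehat f_n(x)-f(x)|\ge c\,\epsilon_{n,h}\Big\}\ge c,\qquad\epsilon_{n,h}=\min\Big\{1,\sqrt{\frac{\log^\kappa(1/h)}{nh^{r_0}}}\Big\}.$$

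*For this kernel and any $h_n\to0$, weak uniform convergence on $I$, strong uniform convergence on $I$ and (1.4) are equivalent.*

*Proof.* Constants may depend on $r_0$ here. Only small $h$ matter. Cut $\mathbb T$ into $p^d$ equal half-open cubes, where $p=\lceil h^{-r_0/(2d)}\rceil$. Put $V=h^{-r_0}p^{-d}\asymp h^{-r_0/2}$, and take $k$ from Theorem 2.7.

For each vertex $K$ of $\mathcal K_k$, the function $1+\frac12(K-\int K)\ge\frac12$ is a density on $\mathbb U$. Let $K^Q$ be its image density on a cube $Q$. Cut $Q$ into one slab per vertex, and set $K_{x,h}=K^Q$ for $x$ in the slab of $K$. The support of $K_{x,h}$ is the cube containing $x$, so (1.2) holds. Also $\mathcal V(K_{x,h})\le2^dp^d(1+V)\le Ch^{-r_0}$, and the estimator is unbiased.

For small $h$, the set $I$ contains a cube $Q$. Put $S_n=\sup_Q|\widehat f_n-1|$ and $\lambda=np^{-d}$, so that $\lambda/V=nh^{r_0}$. Let $U_1,\dots,U_N$ be the rescaled observations in $Q$. The vertex $0$, and its comparison with the other vertices, give

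$$S_n\ge\Big|\frac N\lambda-1\Big|,\qquad S_n\ge\frac1{4\lambda}\max_{K\in\mathcal K_k}\Big|\sum_{i\le N}\Big(K(U_i)-\int K\Big)\Big|.\tag{2.13}$$

Let $\psi(N)$ be the mean of the last maximum for fixed $N$. It is nondecreasing and subadditive. Suppose first that $m=\lfloor\lambda\rfloor\ge CV(\log V)^\kappa$. As $\mathbb P(N\ge m)\ge1/2$, one has $\mathbb ES_n\ge\psi(m)/(8\lambda)$. For fixed $N$, desymmetrization gives

$$\mathbb E\max_K\sum_{i\le N}\varepsilon_iK(U_i)\le2\psi(N)+\sqrt N\le2(1+N/m)\psi(m)+\sqrt N.$$

Averaging over a Poisson number of points yields $\sqrt m\,\rho_m(\mathcal K_k)\le4\psi(m)+\sqrt m$. By Theorem 2.7, $\mathbb ES_n\ge c\sqrt{V(\log V)^\kappa/\lambda}$. For fixed $h$, $\mathbb ES_n$ is nonincreasing in $n$, so $\mathbb ES_n\ge c\,\epsilon_{n,h}$ for every $n$.

If $nh^{r_0}\ge1$, then (2.12) gives $\mathbb ES_n^2\le C\{(\mathbb ES_n)^2+(nh^{r_0})^{-1}\}\le C(\mathbb ES_n)^2$. The Paley–Zygmund inequality proves the claim in this case.

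If $nh^{r_0}<1$, then $\lambda<V$. By (2.13), either $S_n\ge1$ or $1\le N\le2V$. In the latter case, let $K$ equal $V/2$ on a grid slab of width $4^{-k}$ containing $U_1$, and $0$ elsewhere. Then $K\in\mathcal K_k$ and $\int K\le1/(2V)$, so $S_n\ge(V/2-1)/(4V)\ge1/10$.

Weak convergence thus forces $nh_n^{r_0}/\log^\kappa(1/h_n)\to\infty$. This implies (1.4), since for each $n$ either $nh_n^{r_0}\ge\sqrt n$ or $\log(1/h_n)\ge(\log n)/(2r_0)$. Theorem 2.8 gives the remaining implication. ■

**Remark 2.10.** The proof of Theorem 2.8 bounds the fluctuation simultaneously over all densities of variation at most $V_n$. The convergence therefore persists for any data-driven local bandwidth $\widehat h(x)\in[h_n,h_n']$, provided that $h_n$ satisfies (1.4) and $h_n'\to0$.

Three observations complete this section.

[A] For $d=1$, both bandwidth conditions of [12, Theorem 2.4] imply (1.4). The exponent $2r_0$ can be halved, but the logarithm is then needed even for weak convergence.

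[B] For $d\ge3$, the bandwidth given by $nh_n^{r_0}=(\log n)^{d-1}$ satisfies the classical condition, yet the estimator of Theorem 2.9 does not converge uniformly. This example needs a kernel that changes very quickly with $x$. Indeed, if $\|K_{x,h}-K_{x',h}\|_\infty\le h^{-a}|x-x'|$ for some $a$, Bernstein's inequality on a grid shows that $nh_n^{r_0}/\log n\to\infty$ suffices. Theorem 2.9 thus marks the limit of the assumptions (1.2)–(1.3), and does not assert a failure of the usual parametric kernels.

[C] No logarithm is needed for weak $\mathbb L^1$ convergence on a compact set. One has $\mathrm{Var}\,\widehat f_n(x)\le M_f\mathcal V(K_{x,h})/n$. If $\mathcal V(K_{x,h})\le c_1(x)h^{-r_1}$ with $c_1$ integrable on $I$, as in [12, Theorem 2.6], then in every dimension

$$\mathbb E\int_I|\widehat f_n-\mathbb E\widehat f_n|=O\big((nh_n^{r_1})^{-1/2}\big).$$

## 3 Applications to lognormal kernel estimators

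Let $d=1$ and $\mathbb T=(0,\infty)$. The lognormal density $LN_{a,b}$, the law of $e^{a+bZ}$ with $Z$ standard normal, is unimodal and vanishes at both ends of $\mathbb T$. Its variation is therefore twice its value at the mode $e^{a-b^2}$:

$$\mathcal V(LN_{a,b})=\sqrt{2/\pi}\;b^{-1}\exp(b^2/2-a).\tag{3.1}$$

Fix a compact set $I\subset(0,\infty)$. The three kernels examined in [12] have the following parameters on $I$.

- The mode-dispersion kernel has $(a,b)=(\log x+h^2,h)$.
- Its modified version has $(a,b)=(\log x-h^2/2,h)$ for small $h$, provided that the boundary region shrinks to $0$.
- The kernel of Jin and Kawczak [11] has $a=\log x+O(h)$ and $b=2\sqrt{\log(1+h)}$.

All three satisfy (1.2). By (3.1), the smallest exponents in (1.3) are respectively

$$r_0=1,\qquad r_0=1,\qquad r_0=1/2.$$

The value $r_0=2$ is used for all three in [12], which leads to the condition $nh_n^4/\log n\to\infty$ for strong convergence. For bounded continuous $f$, Theorem 2.8 gives strong uniform convergence on $I$ under $nh_n/\log n\to\infty$ for the first two kernels, and under $n\sqrt{h_n}/\log n\to\infty$ for the third.

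For deterministic bandwidths, these conditions also follow from the grid argument in [B]. The proof of Theorem 2.8 allows more, since the variation is a convex function of the kernel. Let $b_n\le b_n'\to0$ with $nb_n/\log n\to\infty$. At each $x\in I$ one may use any mixture of densities $LN_{a,b}$ with $b\in[b_n,b_n']$ and $|a-\log x|\le b_n'$. The mixing law may depend arbitrarily on $x$ and on the sample, and the estimator still converges to $f$ uniformly on $I$, almost surely.
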